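# Adversarial Training in Large Stochastic Games Is Exponentially Faster with Sub-optimal Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies adversarial training in zero-sum stochastic games, where a policy is repeatedly improved against its best response. The objective has no spurious local maxima, and without an opponent natural policy gradient converges at a polynomial rate that does not depend on the number of states. We prove that no such rate holds against exact best responses. For discount factor $\gamma$ and $T\le\exp(c(1-\gamma)^{-1/3})$, we construct a game with $O(T\log^2T)$ states in which the first $T$ iterates, and all their averages, have normalized error $\Omega(1/\log T)$. The same game defeats the standard mirror maps under every nonnegative weighting of past action values, subject only to a positive floor on the newest weight. This covers step-size schedules, entropy bonuses, momentum and optimism. We then show that training against a softmax mixture of nearly best responses needs only polynomially many rounds, whatever the number of states.

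## 1 Introduction

Policy optimization is attractive in reinforcement learning because it can be used when the state space is very large. For a single agent, theory supports this use. Natural policy gradient [1] reaches a given accuracy in a number of iterations that is polynomial in the horizon and independent of the number of states [2].

In a zero-sum game, the most direct way to use such a method is adversarial training. One computes a best response to the current policy, takes a policy step against it, and repeats. Wang and Klabjan [3] proposed this scheme, with PPO [4] as the policy step, to solve the large games that arise in competitive inverse reinforcement learning. They supported it by proving that every local maximum of the worst-case value is global. They also asked how training could benefit from many best response opponents in place of one.

There is good reason to expect a guarantee independent of the number of states. The scheme has one when there is no opponent, and its average iterate has one in matrix games [5]. We show that the combination of an opponent and a long horizon destroys it.

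The cause is overshooting. A step against one best response slightly lowers the payoff against a competing response. At a single state this loss is of the order of the step size. However, a chain of lopsided matching-pennies states acts as a ratchet. It stores a loss coming from one part of the game and then adds to it a later loss coming from another part. A binary tree of ratchets adds up the overshoots of $T$ rounds while losing only a constant factor. Smaller steps do not help, since they shrink the overshoots and the useful progress alike.

The paper makes three contributions. First, for a broad class of update rules, we show that reaching error $\epsilon$ against exact best responses in games with $N_s$ states takes at least
$$\min\Big\{\,cN_s/\log^2N_s,\ \ 2^{c/\epsilon},\ \ 2^{c(1-\gamma)^{-1/3}}\Big\}$$
rounds in the worst case, for an absolute constant $c>0$ and large parameters. Second, we show that using many exact best responses, whether current or past, does not remove the obstacle. Lastly, we show that a mixture of nearly best responses does remove it. Together these results answer the question of [3] for tabular policies.

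Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the lower bound, Section 5 proves the upper bound and the separation, and Section 6 lists open problems.

## 2 Related Work

Learning against a best responder underlies CFR-BR [6] and exploitability descent [7] in extensive-form games. For stochastic games and robust Markov decision processes, projected policy gradient converges at rates that depend on the number of states and on distribution-mismatch coefficients [8, 9]. The state-wise mirror step studied here is analyzed by Li, Lan and Zhao [10] for an adversary that sees the agent's action, and by Wang et al. [11] for more general adversaries. Zhao et al. [12] solve a matrix game at every state in an inner loop and obtain bounds with concentrability coefficients. Guarantees independent of the number of states are known for finite-horizon self-play with smoothed value updates [13, 14]. We know of no such guarantee for best-response training with simultaneous moves, and Proposition 1 rules one out for the standard updates.

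Earlier lower bounds rest on other mechanisms. Softmax policy gradient can take exponential time because its gradients vanish [15]. Follow-the-regularized-leader can be slow in games because it does not forget the past [16, 17]. In some robust decision processes subgradient dominance itself fails [18]. Our bound also applies to rules that forget quickly, and a version of it holds with a concave objective. The closest idea we know is that of Harvey et al. [19], who make the overshoots of the subgradient method accumulate by a logarithmic factor. In our games they accumulate by a factor of order $T$.

Populations of opponents are widely used in practice [20, 21]. Our upper bound combines standard tools: smoothing of a minimum [22], relative smoothness [23], and the monotone improvement of entropy-regularized natural policy gradient [24]. Regularizing both agents is also the basis of [14, 25]. The main new result is the lower bound. The upper bound identifies the exactness of the opponent as its cause.

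## 3 Preliminaries

### 3.1 Zero-Sum Discounted Stochastic Game

We use the model of [3], which has the following components.

- **States and actions:** $\mathcal S$ is a set of $N_s$ states. The learner $f$ and the opponent $g$ choose simultaneously from finite sets $\mathcal A^f$ and $\mathcal A^g$.
- **Rewards:** at state $s$ the learner receives $R(s)\in[-1,1]$ from the opponent.
- **Transitions:** after actions $a,b$ the next state is drawn from $P(\cdot|s,a,b)$.
- **Discount factor:** $\gamma\in(0,1)$.

### 3.2 Strategies and Value Functions

A stationary strategy assigns a distribution over actions to each state. We normalize values to $[-1,1]$ and write
$$v^{f,g}(s)=(1-\gamma)\,\mathbb E\Big[\sum_{k\ge0}\gamma^kR(s_k)\,\Big|\,s_0=s\Big],\qquad v^f=\min_gv^{f,g},\qquad v^*=\max_fv^f .$$
Both extrema are attained at all states simultaneously [26]. The training objective and its maximum are
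$$F(f)=\frac1{N_s}\sum_sv^f(s),\qquad F^*=\frac1{N_s}\sum_sv^*(s).$$

### 3.3 Exact and Soft Best Responses

For $w:\mathcal S\to\mathbb R$, let $Q^w(s)$ be the matrix with entries
$$Q^w(s,a,b)=(1-\gamma)R(s)+\gamma\sum_{s'}P(s'|s,a,b)\,w(s').$$
Let $K(x)$ be the KL divergence from a distribution $x$ to the uniform distribution. Given $f$ and temperatures $\tau,\nu\ge0$, the *critic* is the solution of
$$w(s)=-\tau K(f(s))+\min_y\big[f(s)^\top Q^w(s)\,y+\nu K(y)\big],\tag{1}$$
where $y$ ranges over distributions on $\mathcal A^g$. The right side is a monotone $\gamma$-contraction in $w$, so the solution is unique.

When $\tau=\nu=0$, we have $w=v^f$ and the minimizers are the best responses to $f$. When $\nu=0<\tau$, they are exact best responses for the learner's regularized objective. When $\nu>0$, the minimizer is a softmax distribution, which we call the *soft best response*.

## 4 Training Against Exact Best Responses

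### 4.1 Algorithm

**Algorithm 1: Adversarial training**

**Require:** a map $M$ from score vectors to distributions, weights $\omega_{t,k}$ for $k<t$, and temperatures $\tau_t,\nu$.

**Initialize:** $f_0$ is uniform at every state.

For $t=0,1,2,\dots$:

1. Solve (1) for $f_t,\tau_t,\nu$. Let $w_t$ be the critic and let $g_t(s)$ be any minimizer.
2. Compute the action values $q_t(s)=Q^{w_t}(s)\,g_t(s)$.
3. Set $f_{t+1}(s)=M\big(\sum_{k\le t}\omega_{t+1,k}\,q_k(s)\big)$ at every state.

In this section $\nu=0$ and the learner has two actions, $+1$ and $-1$. We make three assumptions.

- **(A1)** The weights are nonnegative and common to all states. They may depend on the whole history of the run.
- **(A2)** $M(x)_{+}-M(x)_{-}=\sigma\big((x_+-x_-)/2\big)$, where $\sigma:\mathbb R\to[-1,1]$ is odd, nondecreasing, and concave on $[0,\infty)$.
- **(A3)** The newest action values have some effect: $\sigma(\omega_{t,t-1})\ge\underline p>0$ for $1\le t\le T$.

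Softmax gives $\sigma=\tanh$. The Euclidean, Tsallis and log-barrier choice maps also satisfy (A2). Natural policy gradient, the usual tabular idealization of PPO, uses softmax with $\omega_{t,k}=\eta_k$. An entropy bonus multiplies the old weights by a factor in $[0,1]$ in each round. Dual averaging, momentum, optimism and extragradient steps give other nonnegative weights. The floor $\underline p$ can be arbitrarily small, and it affects neither the size of the game nor the error below.

### 4.2 Analysis

**Proposition 1:** Let $m\ge1$ be an integer, $n=26m$, $T=2^m$, $\gamma\in[1-n^{-3},1)$ and $\underline p\in(0,1]$. There is a game with at most $3n^2T$ states, $|\mathcal A^f|=2$, $|\mathcal A^g|=3$ and rewards in $\{-1,0,1\}$ with the following property. In every run of Algorithm 1 that satisfies (A1)–(A3), with $\nu=0$ and $0\le\tau_t\le n^{-4}$, every convex combination $f$ of $f_0,\dots,f_T$ satisfies
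$$F^*-F(f)\ge\frac1{34n}.$$

The cap on $\tau_t$ concerns only entropy inside the critic. An entropy bonus in the update is part of the weights and is not capped. The bound in the introduction follows by taking the largest $m$ allowed by $N_s$, $\epsilon$ and $\gamma$.

*Proof.* The game has three absorbing states, *win*, *lose* and *draw*, with rewards $1$, $-1$ and $0$. All other states have reward $0$. At the absorbing states the iterates stay uniform, so the critic there equals the reward.

Most of the other states are *stages*. At a stage the opponent chooses among at most three *options*, repeated if necessary to make three actions. An option is a tuple $(c,u,\lambda,s')$ with $\lambda\ge0$ and
$$|c|+|u|+\lambda\le\gamma.\tag{2}$$
We call $c$ its *slope*, and we omit $s'$ when $\lambda=0$. If the learner plays $a\in\{\pm1\}$, the game moves

- to win or lose, according to the sign of $ca+u$, with probability $|ca+u|/\gamma$;
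- to $s'$ with probability $\lambda/\gamma$;
- to draw with the remaining probability.

The corresponding entry of $Q^{w_t}$ is $ca+u+\lambda w_t(s')$. The option $(0,0,0)$ is called *rest*.

Write $p(s)=f(+1|s)-f(-1|s)$. Define the *loss* $e^f=-v^f$, with $e_t=e^{f_t}$, and the *perceived loss* $\tilde e_t=-w_t$. At a stage,
$$\begin{aligned}
e_t(s)&=\max_{\text{options}}\big[-c\,p_t(s)-u+\lambda e_t(s')\big],\\
\tilde e_t(s)&=\tau_tK(f_t(s))+\max_{\text{options}}\big[-c\,p_t(s)-u+\lambda\tilde e_t(s')\big].
\end{aligned}\tag{3}$$
We call the bracket in the second line the *score* of the option. The opponent uses only options of maximal score. Monotonicity of (1) gives $\tilde e_t\ge e_t$. Since KL divergence is at most $\chi^2$ divergence, $K(f_t(s))\le p_t(s)^2\le|p_t(s)|$.

Let $c_k(s)$ be the mean slope under $g_k(s)$. Both actions of the learner have the same continuation term $\lambda w_k(s')$, so
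$$p_t(s)=\sigma\Big(\sum_{k<t}\omega_{t,k}\,c_k(s)\Big).\tag{4}$$

Fix the constants
$$\alpha=n^{-2},\qquad\rho=1-3n^{-3},\qquad\theta=\frac{\underline p}{3n^3},\qquad\xi=\frac{\theta^2}{2n}.$$
A stage that receives slope $0$ before round $t_0$ and slope $\alpha$ from then on has $p_t=\pi_t(t_0)$, where
$$\pi_t(t_0)=\sigma\Big(\alpha\sum_{t_0\le k<t}\omega_{t,k}\Big).$$
This is $0$ for $t\le t_0$. By (A2), $\sigma$ is subadditive on $[0,\infty)$, and $\sigma(\mu z)\ge\mu\sigma(z)$ for $\mu\in[0,1]$ and $z\ge0$. With (A3) this gives
$$\pi_t(t_0)\ge\alpha\underline p=3n\theta\qquad\text{for }t_0<t\le T.\tag{5}$$

The first claim says that a small negative slope undoes little of the work of a large positive one.

**Claim 1:** Let $t_0<t_1$ and $0\le\beta\le\alpha/n$. Suppose a stage receives slope $0$ before round $t_0$, slope $\alpha$ in rounds $t_0,\dots,t_1-1$, and slopes at least $-\beta$ afterwards. Then for all $t$,
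$$\pi_t(t_1)+\max\{p_t,0\}\ge(1-1/n)\,\pi_t(t_0).$$

*Proof.* Let $A$ be the sum of $\omega_{t,k}$ over $t_0\le k<\min\{t,t_1\}$, and let $B$ be the sum over $t_1\le k<t$. By (4), the left side is at least $\sigma(\alpha B)+\sigma(\max\{\alpha A-\beta B,0\})$. By subadditivity and monotonicity, this is at least
$$\sigma\big(\alpha A+(\alpha-\beta)B\big)\ge(1-1/n)\,\sigma\big(\alpha(A+B)\big).\qquad\square$$

We call a stage $X$ a *ramp of strength $\kappa$ on $[t_0,t_1]$* if the following hold in every run covered by the proposition.

- **(a)** $e^f(X)\ge0$ for every strategy $f$, and $\tilde e_t(X)=0$ for $t<t_0$.
- **(b)** $\tilde e_{t_0}(X)\ge\kappa\theta^2$.
- **(c)** $e_t(X)\ge(\kappa/n)\,\pi_t(t_0)$ for $t\le t_1$.

We start with ramps that last one round. For $0\le j<T$, the stage $C_j$ has the options
$$\text{rest},\qquad\text{push}=(\alpha,\,2\theta^2,\,\theta,\,C_{j-1}),\qquad\text{pull}=(-2/n,\,\xi,\,0),$$
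except that push at $C_0$ is $(\alpha,-\theta^2,0)$. These options satisfy (2). The overshoot at each of these stages sets off the next one.

**Claim 2:** $C_j$ is a ramp of strength $1$ on $[j,j+1]$.

*Proof.* The rest option gives $e^f(C_j)\ge0$. By (3) and induction on $j$, in every round
$$\tilde e_t(C_j)\le n^{-4}+\max\{\alpha+\theta,\,2/n\}\le1.$$
We prove the claim by induction on $j$, together with
$$\tilde e_j(C_j)\le\theta,\qquad\tilde e_{j+1}(C_j)\ge3\theta.\tag{6}$$

Let $t<j$, and suppose that only rest has been played at $C_j$ so far. Then $p_t(C_j)=0$. By (a) and (6) for $C_{j-1}$, we have $\tilde e_t(C_{j-1})\le\theta$. So push scores at most $-\theta^2$, pull scores $-\xi$, and rest is played again. This proves (a).

In round $j$ we still have $p_j(C_j)=0$. For $j\ge1$ we have $3\theta\le\tilde e_j(C_{j-1})\le1$, so the score of push lies in $[\theta^2,\theta]$. For $j=0$ it equals $\theta^2$. Hence push is the only optimal option, and (b) and the first part of (6) hold.

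It follows that $p_{j+1}(C_j)=\pi_{j+1}(j)$. The pull option and (5) then give
$$e_{j+1}(C_j)\ge\tfrac2n\,\pi_{j+1}(j)-\xi\ge\tfrac1n\,\pi_{j+1}(j)\ge3\theta.$$
This proves (c) and the second part of (6). $\square$

The next claim is the ratchet. It joins two consecutive ramps with almost no loss of strength.

**Claim 3:** Let $X$ and $Y$ be ramps of strength $\kappa\in[1/2,1]$ on $[t_0,t_1]$ and $[t_1,t_2]$, where $t_0<t_1<t_2\le T$. By adding $n^2+1$ stages we obtain a ramp $Z$ of strength $(1-13/n)\kappa$ on $[t_0,t_2]$.

*Proof.* Set
$$N=n^2,\qquad U=\frac\kappa n,\qquad\beta=\Big(1-\frac7n\Big)\frac UN,\qquad\lambda_i=\frac{2\alpha+i(\beta+n^{-4})}{U}.$$
Let $Z_0=Y$. For $1\le i\le N$, give a new stage $Z_i$ the options
$$\text{rest},\qquad\text{push}=(\alpha,\,\xi,\,\lambda_i,\,X),\qquad\text{pull}=(-\beta,\,\xi,\,\rho,\,Z_{i-1}).$$
Give $Z$ the options $(0,0,\rho,Z_N)$ and $(0,0,\rho,Y)$.

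We have $\beta\le n^{-3}=\alpha/n$ and $\xi\le n^{-3}$. Also
$$\lambda_N=1-\frac7n+\frac3{\kappa n}\in\Big[1-\frac7n,\ 1-\frac1n\Big].$$
So all these options satisfy (2). No old state leads to a new one, so $X$ and $Y$ remain ramps. Both slopes at $Z$ are zero, so $p_t(Z)=0$ throughout.

*Rounds before $t_0$.* Here $\tilde e_t(X)=\tilde e_t(Y)=0$. By induction on $t$ and then on $i$, we have $p_t(Z_i)=0$, both push and pull score $-\xi$, and only rest is played. Hence $\tilde e_t(Z)=0$. Also $e^f(Z)\ge\rho\,e^f(Y)\ge0$ for every $f$. This proves (a).

*Rounds $t_0\le t<t_1$.* We show by induction on $t$ that only push is played at every $Z_i$. If this holds in rounds $t_0,\dots,t-1$, then $p_t(Z_i)=p:=\pi_t(t_0)$ for all $i\ge1$.

Let $x=\tilde e_t(X)$. By (b), (c) and (5), we have $x\ge Up$ and $x\ge\kappa\theta^2$. The score of push at $Z_i$ is $h_i=\lambda_ix-\alpha p-\xi$. Since $\alpha x/U\ge\theta^2/n=2\xi$,
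$$h_1\ge\frac{\alpha x}U+\beta p-\xi\ge\xi+\beta p,\qquad h_i-h_{i-1}\ge(\beta+n^{-4})\,p\quad(i\ge2).$$
So push beats rest at every $Z_i$ by at least $\xi$.

At $Z_1$, pull scores $\beta p-\xi$ because $\tilde e_t(Y)=0$, so push beats it as well. Suppose push is optimal at $Z_{i-1}$, where $i\ge2$. Then $0\le\tilde e_t(Z_{i-1})\le h_{i-1}+n^{-4}p$, so pull at $Z_i$ scores at most
$$\beta p-\xi+h_{i-1}+n^{-4}p\le h_i-\xi.$$
This completes the induction.

In round $t_0$ we have $p=0$. Since $\xi\le\kappa\theta^2/n$,
$$\tilde e_{t_0}(Z)\ge\rho(\lambda_Nx-\xi)\ge\rho(1-8/n)\kappa\theta^2\ge(1-13/n)\kappa\theta^2.$$
This proves (b).

*The accumulated loss.* Every slope at $Z_i$ is at least $-\beta$, so Claim 1 applies to $Z_1,\dots,Z_N$, whatever the opponent does from round $t_1$ on. Fix $t$ with $t_0<t\le t_2$, and put
$$d=(1-1/n)\,\pi_t(t_0)-\pi_t(t_1).$$
Recall that $e_t(Y)\ge U\pi_t(t_1)$.

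If $d\le0$, the option leading from $Z$ to $Y$ gives $e_t(Z)\ge\rho(1-1/n)U\pi_t(t_0)$, which is enough.

If $d>0$, Claim 1 gives $p_t(Z_i)\ge d$ for $1\le i\le N$. The pull options then give $e_t(Z_i)\ge\beta d-\xi+\rho\,e_t(Z_{i-1})$. Iterating this and using $N\beta\le U$,
$$e_t(Z)\ge\rho^{N+1}\big(U\pi_t(t_1)+N\beta d\big)-N\xi\ge\rho^{N+1}N\beta\,(1-1/n)\,\pi_t(t_0)-N\xi.$$
Here $\rho^{N+1}\ge1-4/n$ and $N\beta=(1-7/n)U$. By (5),
$$N\xi=\frac{\underline p^2}{18n^5}\le\frac{\underline p}{2n^4}\le\frac{U\pi_t(t_0)}n.$$
Therefore $e_t(Z)\ge(1-13/n)U\pi_t(t_0)$, which proves (c). $\square$

We now assemble the game. Join $C_0,\dots,C_{T-1}$ by Claim 3 along a complete binary tree of depth $m$. All strengths stay at least $(1-13/n)^m\ge1/2$. The root $W$ therefore satisfies
$$e_t(W)\ge\frac{\pi_t(0)}{2n}\qquad\text{for }0\le t\le T.\tag{7}$$

Inequality (7) penalizes a learner that moves far. To penalize one that does not, add a stage $D$ with the single option $(\alpha,-\alpha,1-2/n,D)$. Then $p_t(D)=\pi_t(0)$, and (3) gives $e_t(D)=(1-\pi_t(0))/(2n)$. Add a stage $G$ with the options $(0,0,\rho,W)$ and $(0,0,\rho,D)$. Then $e^f(G)\ge0$ for every $f$, and
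$$e_t(G)\ge\frac\rho{4n}\qquad\text{for }0\le t\le T.\tag{8}$$

So far there are at most $(n^2+2)T$ states. Add as many *entry* states as there are other states, which brings the total to at most $3n^2T$. At an entry state the opponent's action is irrelevant. Action $+1$ leads to $G$. Action $-1$ leads to lose with probability $1/(8n\gamma)$ and to draw otherwise.

By (8), the value of action $+1$ is at most $-\gamma\rho/(4n)$ in every round up to $T$. This is below the value $-1/(8n)$ of action $-1$. Hence each of $f_0,\dots,f_T$ plays $-1$ with probability at least $1/2$, and so does every convex combination $f$. It follows that $e^f\ge1/(16n)$ at each entry state.

For comparison, consider the strategy that plays $+1$ at $D$ and at the entry states, and is uniform elsewhere. Its loss is $0$ at $D$ and $\theta^2$ at $C_0$. All other options have $u\ge0$ and $\lambda\le1$, and there are no other cycles among the stages. So its loss is at most $\theta^2$ at every stage and entry state. Thus at the entry states
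$$v^*-v^f\ge\frac1{16n}-\theta^2\ge\frac1{17n}.$$
These are half of all states, and $v^*\ge v^f$ at the others. The proposition follows. $\blacksquare$

The proof has four further consequences.

**Many exact opponents do not help.** Mixtures of current best responses are already allowed in Algorithm 1. Suppose instead that in round $k$ the learner averages its action values over a league $g_0,\dots,g_k$, with weights $\mu_{k,j}\ge0$. At a stage, the difference between the two action values depends only on the slope played there. So (4) holds with the nonnegative weights $\omega'_{t,j}=\sum_{j\le k<t}\omega_{t,k}\mu_{k,j}$. If these satisfy (A3), then (8) still holds. Every iterate then has loss at least $1/(8n)$ at the entry states, whatever it plays there.

**Projected ascent also fails.** Consider the update that projects $r_tf_t(s)+\eta_tq_t(s)$ onto the simplex, where $r_t\in[0,1]$ and $2\eta_t\ge\underline p$. It sets $p_{t+1}$ to $r_tp_t+2\eta_tc_t$, clipped to $[-1,1]$. Define $\pi_t(t_0)$ as its response to slope $\alpha$ from round $t_0$ on. Zero slopes keep $p_t=0$, nonpositive slopes keep $p_t\le0$, and (5) holds. The only other property of the update that we used is Claim 1, which follows by induction. Let $S_t$ be its left side, which equals $\pi_t(t_0)$ for $t\le t_1$. For $t\ge t_1$, either $\pi_{t+1}(t_1)=1$, or
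$$S_{t+1}\ge r_tS_t+2\eta_t(\alpha-\beta)\ge(1-1/n)\,\pi_{t+1}(t_0).$$

**The landscape is not the cause.** Without the entry states, $v^{f,g}$ is affine in $f$, so $F$ is concave, and (8) still holds. At $W$ the initial policy is within $\theta^2$ of optimal, and by (7) it is training that drives it away.

**Ties play no role.** Every choice of the opponent that the proof relies on wins by a margin of at least $\xi=\underline p^2/(18n^7)$. The result therefore also holds for an opponent that may use any option scoring less than $\xi$ below the best.

## 5 Training Against Nearly Best Responses

### 5.1 Algorithm

The ratchet needs an opponent that switches completely between options with almost equal scores. A soft best response mixes such options. We use Algorithm 1 with softmax, with $\tau_t=\nu=\tau$, and with $\omega_{t,k}=\eta(1-\eta\tau)^{t-1-k}$. The action sets are now arbitrary.

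**Algorithm 2: Adversarial training against a soft opponent**

**Require:** a temperature $\tau$ and a step size $\eta$.

**Initialize:** $f_0$ is uniform at every state.

For $t=0,1,2,\dots$:

1. Solve (1) for $f_t$ with $\nu=\tau$. This gives $w_t$ and $g_t(b|s)\propto\exp\big(-\sum_af_t(a|s)\,Q^{w_t}(s,a,b)/\tau\big)$.
2. Compute $q_t(s)=Q^{w_t}(s)\,g_t(s)$.
3. Set $f_{t+1}(a|s)\propto f_t(a|s)^{1-\eta\tau}\exp\big(\eta\,q_t(s,a)\big)$.

Step 1 is still a single-agent problem, now with entropy regularization.

### 5.2 Analysis

**Proposition 2:** Let $0<\epsilon\le1$, $L=\log\max\{3,|\mathcal A^f|,|\mathcal A^g|\}$, $\tau=(1-\gamma)\epsilon/(3L)$ and $\eta=\tau/5$. In every game, each opponent in Algorithm 2 is nearly a best response: $v^{f_t,g_t}\le v^{f_t}+\epsilon$. Moreover, $v^{f_t}\ge v^*-\epsilon$ at every state whenever
$$t\ge\frac{45L^2}{(1-\gamma)^3\epsilon^2}\log\frac9\epsilon.$$

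*Proof.* Let $\phi_s(x;w)$ be the right side of (1) with $f(s)=x$ and $\nu=\tau$. Let $w^\star$ be the fixed point of the contraction $w\mapsto\max_x\phi_s(x;w)$, and let $f^\star(s)$ attain the maximum there. By monotonicity, $w^\star\ge w_t$.

The regularization terms change each Bellman operator by at most $\tau L$. Hence each of
$$\|w_t-v^{f_t}\|_\infty,\qquad\|w_t-v^{f_t,g_t}\|_\infty,\qquad\|w^\star-v^*\|_\infty$$
is at most $\tau L/(1-\gamma)=\epsilon/3$. This proves the first assertion. It also shows that the entries of $Q^{w_t}$ lie in $[-2,2]$, and that $\delta_t:=\|w^\star-w_t\|_\infty\le8/3$. It remains to show that $\delta_t\le\epsilon/3$ for the stated $t$.

**Claim 4:** For every state $s$ and distribution $x$,
$$\phi_s(x;w_t)-\phi_s(f_{t+1}(s);w_t)\le\frac{(1-\eta\tau)\,\mathrm{KL}(x\|f_t(s))-\mathrm{KL}(x\|f_{t+1}(s))}{\eta}.$$

*Proof.* Drop $s$ and $w_t$ from the notation, and let $h=\phi+\tau K$. Evaluating the minimum in (1) gives
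$$h(x)-h(f_t)=-\tau\log\mathbb E_{b\sim g_t}\exp\Big(-\frac1\tau\sum_a\big(x(a)-f_t(a)\big)Q(a,b)\Big).$$
By Jensen's inequality this is at most $\langle q_t,x-f_t\rangle$. By Hoeffding's lemma and Pinsker's inequality it is at least
$$\langle q_t,x-f_t\rangle-\frac2\tau\|x-f_t\|_1^2\ge\langle q_t,x-f_t\rangle-\frac4\tau\,\mathrm{KL}(x\|f_t).$$

Put $z=q_t-\tau\log f_t$. We have $K(x)-K(f_t)=\langle\log f_t,x-f_t\rangle+\mathrm{KL}(x\|f_t)$ and $4/\tau+\tau\le1/\eta$. Therefore
$$\langle z,x-f_t\rangle-\tfrac1\eta\mathrm{KL}(x\|f_t)\le\phi(x)-\phi(f_t)\le\langle z,x-f_t\rangle-\tau\,\mathrm{KL}(x\|f_t).$$
Since $f_{t+1}\propto f_t\exp(\eta z)$,
$$\eta\langle z,x-f_{t+1}\rangle=\mathrm{KL}(x\|f_t)-\mathrm{KL}(x\|f_{t+1})-\mathrm{KL}(f_{t+1}\|f_t).$$
Subtract the lower bound at $f_{t+1}$ from the upper bound at $x$, and substitute this identity. $\square$

**Claim 5:** $\delta_t\le3\big(1-(1-\gamma)\eta\tau\big)^t$.

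*Proof.* Claim 4 with $x=f_t(s)$ gives $\phi_s(f_{t+1}(s);w_t)\ge w_t(s)$ at every state. Iterating the monotone contraction (1) for $f_{t+1}$ then yields
$$w_{t+1}(s)\ge\phi_s(f_{t+1}(s);w_t)\ge w_t(s).\tag{9}$$

Fix $s$. Put $r=1-\eta\tau$ and $\Gamma_k=\mathrm{KL}(f^\star(s)\|f_k(s))$. We have $\phi_s(f^\star(s);w_k)\ge w^\star(s)-\gamma\delta_k$. So Claim 4 with $x=f^\star(s)$, together with (9), gives
$$w^\star(s)-w_{k+1}(s)\le\gamma\delta_k+\frac{r\Gamma_k-\Gamma_{k+1}}\eta.$$
Multiply by $(1-r)r^{t-1-k}$ and sum over $k<t$. Using $w_{k+1}\le w_t$ and $\Gamma_0\le L$, we obtain
$$(1-r^t)\big(w^\star(s)-w_t(s)\big)\le\gamma(1-r)\sum_{k<t}r^{t-1-k}\delta_k+\tau Lr^t.$$
Since $\delta_t\le8/3$ and $\tau L\le1/3$, it follows that
$$\delta_t\le\bar\delta_t:=\gamma(1-r)\sum_{k<t}r^{t-1-k}\delta_k+3r^t.$$
Finally, $\bar\delta_0=3$ and
$$\bar\delta_{t+1}=r\bar\delta_t+\gamma(1-r)\delta_t\le\big(1-(1-\gamma)\eta\tau\big)\bar\delta_t.\qquad\square$$

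As $(1-\gamma)\eta\tau=(1-\gamma)^3\epsilon^2/(45L^2)$, Claim 5 completes the proof. $\blacksquare$

**Corollary:** Let $n=26m$, $\gamma=1-n^{-3}$ and $\epsilon=1/(40n)$. With the parameters of Proposition 2, Algorithm 2 reaches error $\epsilon$ in $O(n^{11}\log n)$ rounds in every game with at most three actions per agent. If the only change is to make the opponent exact, by setting $\nu=0$, then in some such game the error exceeds $\epsilon$ for the first $2^{n/26}$ rounds.

*Proof.* The first statement is Proposition 2. For the second, note that $\tau\le n^{-4}$, and apply Proposition 1 with $\sigma=\tanh$ and $\underline p=\tanh\eta$. $\blacksquare$

## 6 Conclusion and Future Work

The absence of spurious local maxima does not make adversarial training efficient in large games. Against exact best responses, the overshoots of many rounds can be added together, and no nonnegative reweighting of past action values prevents this. Softening the opponent slightly makes the regularized value increase in every round and restores a polynomial guarantee.

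The lower bound concerns a class of training rules and not the complexity of solving the game. Our games have slightly more states than the number of rounds, so the bound does not exclude guarantees that are polynomial in the number of states. It also does not cover step sizes that vary across states, the clipping in PPO, or parameters shared through a neural network. Extending the ratchet to these rules is open. We also do not know whether the exponent $1/3$ is optimal, or whether a comparable bound for the whole class holds in games of size polynomial in $1/(1-\gamma)$.
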